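# THE EXACT COST OF PROTECTING A LOCATION-SCALE QUANTILE ESTIMATOR AGAINST MISSPECIFICATION UNDER UNIFORM LOSS

Claude

*Autonomous unpublished manuscript*

A nonparametric location-scale model makes conditional quantiles easier to estimate, but it may be false. We determine how much of the gain any estimator can keep while remaining protected. The setting has one covariate, a fixed quantile level, known curvature and variance bounds, smooth positive error densities, and loss that is uniform over an interior interval. Normalize the unrestricted minimax risk to one, and let $e$ be the ratio of the efficient variances with and without the restriction. Among estimators with unrestricted risk at most $R\ge1$, the smallest asymptotic risk under the location-scale model is $\max\{e^{2/5},\,2^{1/5}(1-e\wedge\frac12)^{-2/5}-R\}$. Protection is therefore free exactly when $e\ge0.0091\ldots$. If $e\ge0.134$, a pretest estimator is sharply minimax in both models. A nondegenerate Kolmogorov–Smirnov pretest instead loses a polynomial factor near Gaussian errors.

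## 1. INTRODUCTION

Conditional quantiles are often estimated under the model

$$Y_i=m(X_i)+\sigma(X_i)\epsilon_i, \tag{1}$$

in which the error has mean zero, variance one, and an unknown law $F$ that does not depend on $X_i$. Racine and Li (2017) and Fang, Li, and Yan (2021) show that using (1) can improve on the check-function estimator. Both papers address misspecification by a pretest. Fang et al. apply the Kolmogorov–Smirnov statistic of Einmahl and Van Keilegom (2008) and switch to the check-function estimator after a rejection. They support this procedure by simulations. We ask how well it, or any other procedure, can combine efficiency under (1) with protection when (1) fails.

In finite-dimensional problems these aims conflict. Consistent model selection makes the maximal scaled risk diverge (Leeb and Pötscher, 2005), and the best compromises are studied by Bickel (1984) and Armstrong, Kline, and Sun (2025). In function estimation the answer depends on the loss. Superefficiency is costly at a point (Brown and Low, 1996) but can be free under integrated squared error (Brown, Low, and Zhao, 1997).

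Uniform loss lies between these cases. The largest undetectable departure has the same order as the estimation error, so constants decide the question. Exact constants for a single smoothness class are due to Korostelev (1993) and Donoho (1994) for estimation, and to Lepski and Tsybakov (2000) for testing. Lepski (1992) studies the loss in the constant when smoothness is unknown. To our knowledge, the exact trade-off between a semiparametric restriction and the unrestricted model has not been found under this loss.

Theorem 3.1 gives that trade-off over all estimators, for a fixed quantile level under Assumptions 3.1–3.3. Theorem 4.1 locates, up to a narrow gap, the efficiency ratio at which pretesting our restricted estimator stops being optimal. Proposition 4.1 shows that the Kolmogorov–Smirnov pretest can err by nearly $n^{-1/3}$, whereas the optimal order is $(\log n/n)^{2/5}$.

The upper bound rests on the observation that undetected bias and large noise occur at different covariate values. A large bias can escape a supremum test only on a small set, and the maximum of the noise over a small set is small. The error after acceptance is then governed by the larger of the two terms, not their sum.

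The lower bound hides a polynomial number of misspecified regions among correctly specified regions of one kind, and confuses them with correctly specified regions of a second kind. It combines the between-class comparison of Cai and Low (2004) with the sparse detection boundary of Ingster (1997) and Donoho and Jin (2004). Our kernel comes from Donoho's (1994) optimal recovery method. The use of estimated scores in kernel regression is also established; see Linton and Xiao (2007) and Young, Shah, and Samworth (2026).

Section 2 constructs the estimators, Section 3 states the trade-off, and Section 4 treats pretests. Section 5 evaluates the constants, and Section 6 concludes. All proofs are in the Appendix.

## 2. METHODOLOGY

Fix $\tau\in(0,1)$. Let $p$ be the density of $X\in[0,1]$. Let $F(y|x)$, $f(y|x)$, and $q(x)$ be the conditional distribution function, density, and $\tau$th quantile of $Y$. Define

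$$v(x)=\frac{\tau(1-\tau)}{p(x)f(q(x)|x)^2}.$$

Section 3 specifies an unrestricted class $\mathcal P$, in which $q'$ is $L$-Lipschitz and $v\le V$. It also specifies location-scale subclasses $\mathcal P(F)$, indexed by a family $\mathcal F$ of error laws.

For an error law $F$ with density $f$ and $\tau$th quantile $Q$, put

$$\kappa(u)=\frac{\tau-\mathbf 1(u\le Q)}{f(Q)},\qquad s_1(u)=-\frac{f'(u)}{f(u)},\qquad s_2(u)=us_1(u)-1.$$

Let $\ell$ be the $L^2(F)$ projection of $\kappa$ on the span of $s_1,s_2$. The functions $\kappa$ and $\ell$ are the efficient local influence functions without and with (1). Their variance ratio is

$$e=e(F)=E\ell^2(\epsilon)/E\kappa^2(\epsilon).$$

Since $E\kappa s_1=1$ and $E\kappa s_2=Q$, integration by parts gives

$$E\ell=0,\qquad E\ell'=1,\qquad E[\epsilon\ell'(\epsilon)]=Q. \tag{2}$$

For Gaussian errors, $\ell(u)=u+Q(u^2-1)/2$. This is the influence function of the estimator of Fang et al. (2021) with equal bandwidths.

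Let $\psi$ minimize $\|g\|_2$ over functions on $\mathbf R$ with $g(0)=1$ and 1-Lipschitz derivative. The minimizer exists and is even and compactly supported (Fuller, 1961; Leonov, 1997). Set $K=\psi/\int\psi$, $K_h=h^{-1}K(\cdot/h)$, and

$$z_n=\Big(\frac25\log n\Big)^{1/2},\qquad h_n=\Big(\frac{Vz_n^2}{nL^2\|\psi\|_2^2}\Big)^{1/5},\qquad \rho_n=Lh_n^2.$$

Write $\|\cdot\|$ for the supremum norm on a fixed nondegenerate compact interval $\mathcal X\subset(0,1)$. Split the sample into two blocks of size $\lfloor n/\log n\rfloor$ and a main block of size $n'$.

**Step 1.** Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal bins. Estimate $H(x,y)=p(x)F(y|x)$ by the proportion of the first block with $X_i$ in the bin of $x$ and $Y_i\le y$, divided by the bin width. Choose a pilot law $\tilde P\in\mathcal P$ whose $H$ is uniformly within $\delta=n^{-1/3}\log^2n$ of this estimate. Take it from $\bigcup_{F\in\mathcal F}\mathcal P(F)$ whenever possible, and call it a location-scale pilot in that case. The choices are made from fixed countable dense subsets, and arbitrarily if no law qualifies. A tilde marks a quantity computed from $\tilde P$.

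**Step 2.** Define

$$A_1=\frac{\tau-\mathbf 1\{Y\le\tilde q(X)\}}{\tilde f(\tilde q(X)|X)}.$$

For a location-scale pilot, also define

$$\tilde\epsilon=\frac{Y-\tilde m(X)}{\tilde\sigma(X)},\qquad A_0=\tilde\sigma(X)\{\tilde\ell_n(\tilde\epsilon)+\hat d\}.$$

Here $\tilde\ell_n(u)=\tilde\ell(u)\chi(u/\log^2n)$, where $\chi$ is smooth, compactly supported, and equal to one on $[-1,1]$. The constant $\hat d$ is the second-block average of $(\tilde\kappa-\tilde\ell_n)(\tilde\epsilon)$.

With $A_\lambda=(1-\lambda)A_0+\lambda A_1$ and $h=\omega^{2/5}h_n$, use the main block to compute

$$\hat q_{\lambda,\omega}(x)=(K_h*\tilde q)(x)+\frac1{n'}\sum_iK_h(X_i-x)\frac{A_{\lambda,i}}{\tilde p(X_i)}.$$

The unrestricted estimator is $\hat q_{NP}=\hat q_{1,1}$, a one-step check-function estimator. The restricted estimator is $\hat q_{LS}=\hat q_{0,\sqrt{\tilde e}}$. It is set equal to $\hat q_{NP}$ if the pilot is not location-scale.

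**Step 3.** Put $s_\omega(x)=z_n\|K\|_2\{\tilde v(x)/(n'h)\}^{1/2}$ and $\eta_n=(\log n)^{-1/2}$. The test $T_\omega$ accepts if the pilot is location-scale and

$$\left\|\frac{\hat q_{1,\omega}-\hat q_{0,\omega}}{s_\omega\sqrt{1-\tilde e}}\right\|\le1+\eta_n.$$

This is a supremum version of Hausman's (1978) test.

**Step 4.** Given a risk budget $R\ge1$, define

$$\Gamma(e,R)=\max\Big\{e^{2/5},\ 2^{1/5}\big(1-e\wedge\tfrac12\big)^{-2/5}-R\Big\},$$

$$\lambda_*=\frac{(1-2\tilde e)_+}{2(1-\tilde e)},\qquad \omega_*^2=\tilde e+\lambda_*^2(1-\tilde e),\qquad \hat q_*=\hat q_{\lambda_*,\omega_*}.$$

Form the bounds

$$\hat u=\min\{\hat q_{LS}+\tilde e^{2/5}\rho_n,\ \hat q_*+\omega_*^{4/5}\rho_n\},\qquad \hat l=\max\{\hat q_{LS}-\tilde e^{2/5}\rho_n,\ \hat q_*-\omega_*^{4/5}\rho_n\}.$$

If $T_{\omega_*}$ rejects, set $\hat q_R=\hat q_{NP}$. Otherwise, let $\hat q_R(x)$ be the point nearest to $\hat q_{NP}(x)$ in

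$$\big[\hat u(x)-\Gamma(\tilde e,R)\rho_n,\ \hat l(x)+\Gamma(\tilde e,R)\rho_n\big]. \tag{3}$$

This interval is nonempty because $\hat u-\hat l\le2\tilde e^{2/5}\rho_n$.

**Remark 2.1.** The procedure uses the family $\mathcal F$ and the constants that define $\mathcal P$. It does not use the true $F$, $m$, $\sigma$, or $p$. Step 1 is designed for a short proof, and we make no claim about its computing time.

## 3. ASYMPTOTIC THEORY

The classes are defined by the following conditions.

**Assumption 3.1.** The observations are i.i.d. The density $p$ is $M$-Lipschitz and takes values in $[1/M,M]$. The function $F(y|x)$ is $M$-Lipschitz in $x$. The density $f(y|x)$ is bounded by $M$ and is $M$-Lipschitz in $y$.

**Assumption 3.2.** The derivative $q'$ is $L$-Lipschitz, and $\sup_xv(x)\le V$.

**Assumption 3.3.** The family $\mathcal F$ is nonempty. Each member has mean zero, variance one, and a positive density with $f(u)\le M_0\exp(-|u|/M_0)$. The function $(\log f)''$ is bounded in absolute value by $M_0$ and is $M_0$-Lipschitz. The constant $M$ is sufficiently large in terms of $(M_0,\tau,V)$.

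Let $\mathcal P$ contain all laws satisfying Assumptions 3.1 and 3.2, and let $\mathcal P(F)$ contain those of the form (1) with error law $F$. Assumption 3.3 allows Gaussian and logistic errors, and finite Gaussian mixtures with a common variance.

For an estimator sequence and a class $\mathcal Q$, define the asymptotic risk

$$\mathcal R(\hat q,\mathcal Q)=\inf\Big\{r:\ \sup_{P\in\mathcal Q}P(\|\hat q-q\|>r\rho_n)\to0\Big\}.$$

**THEOREM 3.1.** *Under Assumptions 3.1–3.3, the following hold for every $R\ge1$.*

*(i) Every estimator satisfies $\mathcal R(\hat q,\mathcal P)\ge1$. If $\mathcal R(\hat q,\mathcal P)\le R$, then*

$$\mathcal R(\hat q,\mathcal P(F))\ge\Gamma(e(F),R)\quad\text{for every }F\in\mathcal F.$$

*(ii) The estimator $\hat q_R$ satisfies $\mathcal R(\hat q_R,\mathcal P)\le R$ and attains this bound simultaneously for all $F\in\mathcal F$.*

The separate minimax risks are thus $1$ and $e^{2/5}$. Let $e_0=0.0091\ldots$ be the root in $(0,1/2)$ of

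$$2^{1/5}(1-e)^{-2/5}=1+e^{2/5}.$$

The root is unique because the difference of the two sides is convex and changes sign.

**COROLLARY 3.1.** *Under Assumptions 3.1–3.3, one estimator can attain both minimax risks, on $\mathcal P$ and on $\mathcal P(F)$, if and only if $e(F)\ge e_0$. If $e=e(F)<e_0$, the least unrestricted risk compatible with minimaxity on $\mathcal P(F)$ is*

$$2^{1/5}(1-e)^{-2/5}-e^{2/5}\in(1,\,2^{1/5}).$$

**Remark 3.1.** Full efficiency under (1) never costs as much as 15% in unrestricted risk. An estimator that refuses any such cost cannot bring its risk under (1) below $2^{1/5}-1$, however informative the restriction is.

**Remark 3.2.** Only $q$ is subject to a curvature bound. The lower bound does not exploit rough nuisance functions: in the location-scale laws that it uses, $m'$ and $\sigma'$ are Lipschitz uniformly in $n$.

## 4. PRETEST ESTIMATORS

### 4.1. When a Pretest Is Optimal

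Let $\hat q_{PT}$ equal $\hat q_{LS}$ if $T_{\sqrt{\tilde e}}$ accepts, and $\hat q_{NP}$ otherwise. Define

$$\overline\Pi(e)=\tfrac15e^{2/5}+\tfrac45(1-e)^{1/2}e^{-1/10},$$

$$\underline\Pi(e)=2\big(\tfrac6{13}\big)^{4/5}(1-e)+e^{2/5}\Big\{\tfrac4{13}\sqrt{1-e}-\tfrac15(1-2e)\Big\}.$$

**THEOREM 4.1.** *Suppose that Assumptions 3.1–3.3 hold.*

*(i) We have $\mathcal R(\hat q_{PT},\mathcal P(F))=e(F)^{2/5}$ for all $F\in\mathcal F$, and*

$$\mathcal R(\hat q_{PT},\mathcal P)\le\max\Big\{1,\ \sup_{F\in\mathcal F}\overline\Pi(e(F))\Big\}.$$

*The right side equals one if $e(F)\ge0.134$ throughout $\mathcal F$.*

*(ii) Let $F\in\mathcal F$ have $e(F)\le1/8$. Take any test with $\limsup_n\sup_{\mathcal P(F)}P(\text{reject})<1$. Every estimator that equals $\hat q_{LS}$ when this test accepts satisfies $\mathcal R(\hat q,\mathcal P)\ge\underline\Pi(e(F))>1$.*

**Remark 4.1.** The test in (i) has size tending to zero, yet it need not raise the maximal risk at all. For $e_0\le e\le1/8$, protection is still free, but no pretest of the kind in (ii) achieves it. We do not settle whether such a pretest can do so when $1/8<e<0.134$.

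### 4.2. The Kolmogorov–Smirnov Pretest

Fang et al. (2021) estimate $q$ by $\hat m+\hat\sigma\hat Q$, using local constant fits and a residual quantile. Their test statistic is

$$T_{KS}=\sqrt n\sup_{x,y}|\hat F_{X,\hat\epsilon}(x,y)-\hat F_X(x)\hat F_{\hat\epsilon}(y)|.$$

Their bootstrap resamples residuals without refitting. In the absence of ties, the bootstrap law does not depend on the data, so the exact bootstrap critical value $c_n$ is nonrandom.

**PROPOSITION 4.1.** *Let the fits use a compactly supported, nonnegative, Lipschitz kernel and nonrandom bandwidths, each of order $n^{-\beta}$ for some $\beta\in[1/5,1/3)$. Suppose that, when $X$ is uniform and $Y$ is Gaussian and independent of $X$, we have $\limsup_nP(T_{KS}\le c_n-\eta)>0$ for some $\eta>0$. Then, for sufficiently large $M$, their pretest estimator satisfies*

$$\limsup_n\ \sup_{P\in\mathcal P}P\Big(\|\hat q-q\|\ge\frac{L}{2n^{1/3}\log^2n}\Big)>0.$$

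*In particular, $\mathcal R(\hat q,\mathcal P)=\infty$.*

## 5. A NUMERICAL ILLUSTRATION

For Gaussian errors with density $\varphi$, we have $e=(1+Q^2/2)\varphi(Q)^2/\{\tau(1-\tau)\}$. Table 1 evaluates the preceding formulas when $\mathcal F$ contains only this law.

**TABLE 1.** Asymptotic risks with Gaussian errors

| $\tau$ | $e$ | Minimax risk under (1) | Least compatible risk on $\mathcal P$ | Best pretest risk on $\mathcal P$ |
|---|---|---|---|---|
| 0.5 | 0.637 | 0.835 | 1 | 1 |
| 0.9 | 0.623 | 0.828 | 1 | 1 |
| 0.99 | 0.266 | 0.589 | 1 | 1 |
| 0.999 | 0.066 | 0.336 | 1 | between 1.048 and 1.083 |
| 0.99999 | 0.002 | 0.084 | 1.066 | between 1.084 and 1.503 |

Small values of $e$ also occur at central quantiles. At the median of a symmetric law, $e=4f(0)^2/Es_1^2\le4f(0)^2$. The standardized equal mixture of $N(-1,0.5)$ and $N(3,0.5)$, whose components appear in the simulations of Fang et al. (2021), therefore has $e<0.002<e_0$.

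## 6. CONCLUSION

Under uniform loss, the trade-off between location-scale efficiency and protection against misspecification depends on one variance ratio and has a closed form. Over a wide range of that ratio, a suitable pretest is sharply minimax in both models. Our results concern one covariate, one quantile level, and known bounds $L$ and $V$. Uniformity in $\tau$ and adaptation to $L$ remain open.

## APPENDIX

Put $N=n^{1/5}$, so that $z_n^2=2\log N$. Let $\psi_\omega=\omega^{4/5}\psi(\cdot/\omega^{2/5})$. This function has a 1-Lipschitz derivative and $\|\psi_\omega\|_2=\omega\|\psi\|_2$. The symbol $\tilde O$ omits powers of $\log n$. "With high probability" means with probability tending to one, uniformly over the class under discussion.

### A. Some Useful Lemmas

**LEMMA A.1.** *We have $\int\psi>0$ and $\int K\psi=\|K\|_2\|\psi\|_2=4/5$. If $g'$ is 1-Lipschitz, then $|\int Kg-g(0)|\le1/5$.*

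**Proof.** The functions $1\pm\{g-g(0)\}$ can be changed outside an interval containing the support of $\psi$ so that they have compact support and keep a 1-Lipschitz derivative. Minimality of $\psi$ over a convex set gives

$$\int\psi\,[1\pm\{g-g(0)\}-\psi]\ge0.$$

Taking $g=0$ shows that $\int\psi\ge\|\psi\|_2^2$. In general we get $|\int Kg-g(0)|\le1-\beta$, where $\beta=\int K\psi=\|K\|_2\|\psi\|_2$. Taking $g=\psi_\omega$ yields $\omega^{4/5}\le1-\beta+\beta\omega$ for all $\omega>0$. Equality holds at $\omega=1$, so $\beta=4/5$. □

Consequently, for $h=\omega^{2/5}h_n$,

$$\|K_h*q-q\|\le\tfrac15\omega^{4/5}\rho_n,\qquad \|s_\omega\|\le\{\tfrac45+o(1)\}\omega^{-1/5}\rho_n. \tag{A.1}$$

**LEMMA A.2.** *With high probability, the following hold uniformly in $x$. Expectations are conditional on the first two blocks.*

*(i) On $\mathcal P$, both $p-\tilde p$ and $q-\tilde q$ are $O(\delta)$, and*

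$$E(A_1|x)=q-\tilde q+\tilde O(n^{-1/2}),\qquad E(A_1^2|x)=\tilde p\tilde v+O(\delta).$$

*(ii) If the pilot is location-scale, then $\tilde e$ is bounded away from zero and one, and $\tilde v$ is uniformly Lipschitz and bounded away from zero. For $0\le\lambda\le1$,*

$$E(A_\lambda^2|x)=\tilde p\tilde v\{\tilde e+\lambda^2(1-\tilde e)\}+\tilde O(\delta),\qquad E\{(A_1-A_0)^2|x\}=\tilde p\tilde v(1-\tilde e)+\tilde O(\delta).$$

*(iii) On $\mathcal P(F)$, the pilot is location-scale, $\tilde e=e(F)+o(1)$, and $E(A_0|x)=q-\tilde q+\tilde O(n^{-1/2})$.*

**Proof.** The histogram has bias $O(n^{-1/3})$. Bernstein's inequality for the bin counts and the Dvoretzky–Kiefer–Wolfowitz inequality within bins bound its stochastic error by $O(n^{-1/3}\log n)$. It is therefore within $\delta/2$ of $H$ with high probability. On this event a qualifying pilot exists, and it is location-scale on $\mathcal P(F)$. Moreover,

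$$\sup|p-\tilde p|+\sup|F(y|x)-\tilde F(y|x)|=O(\delta). \tag{A.2}$$

(i) The conditional density is bounded below near $q(x)$, so $q-\tilde q=O(\delta)$. Difference quotients with step $\sqrt\delta$ show that the two conditional densities differ by $O(\sqrt\delta)$. Hence

$$E(A_1|x)=\frac{F(q|x)-F(\tilde q|x)}{\tilde f(\tilde q|x)}=q-\tilde q+O(\delta^{3/2}).$$

The second moment follows from (A.2).

(ii) A density allowed by Assumption 3.3 is at least $3/16$ somewhere in $[-2,2]$. The bounds on $f$ and $(\log f)''$ then give $|(\log f)'(u)|\le C(1+|u|)$ and a uniform positive lower bound for $f$ on compact sets. By the Arzelà–Ascoli theorem, the set of all such densities is compact under local $C^2$ convergence of $\log f$.

The scores $s_1,s_2$ are linearly independent, so the coefficients of $\ell$ and the ratio $e$ are continuous on this set. We have $e>0$ by (2), and $e<1$ because $\kappa$ jumps while $\ell$ is continuous. Compactness gives the bounds on $\tilde e$.

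Assumptions 3.1 and 3.2 bound $\tilde\sigma$ above and below. The conditional quartiles of the pilot are then Lipschitz in $x$, and so are $\tilde\sigma$ and $\tilde v$.

As functions of $y$, $\tilde\kappa(\tilde\epsilon)$, $\tilde\ell_n(\tilde\epsilon)$, and their products have total variation $\tilde O(1)$. By (A.2), their conditional means differ from those under $\tilde P$ by $\tilde O(\delta)$. Under $\tilde P$, truncation changes these means by less than any power of $1/n$. Hoeffding's inequality puts $\hat d$ within $\tilde O(n^{-1/2})$ of its mean, so $\hat d=\tilde O(\delta)$. The moment formulas follow from the orthogonality of $\tilde\ell$ and $\tilde\kappa-\tilde\ell$.

(iii) By (A.2) and convergence of types, every limit point of $\tilde F$ is an increasing affine image of $F$. It is standardized, so it equals $F$. Thus $\tilde e\to e(F)$ and $\tilde\ell\to\ell$ locally uniformly. Comparing quartiles also gives $\tilde m-m\to0$ and $\tilde\sigma-\sigma\to0$ uniformly.

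Let $Z$ have the law of $\tilde\epsilon$ given $X=0$, with $\tau$th quantile $Q_Z$. Given $X=x$, the law of $\tilde\epsilon$ is that of $a_x+(1+b_x)Z$. Comparing quartiles through (A.2) gives $a_x,b_x=O(\delta)$. Taylor's formula, (2), and (A.2) yield

$$E\{\tilde\ell_n(\tilde\epsilon)|x\}=E\tilde\ell_n(Z)+a_x+b_x\tilde Q+\tilde O(\delta^2).$$

Part (i) yields

$$E\{\tilde\kappa(\tilde\epsilon)|x\}=Q_Z-\tilde Q+a_x+b_x\tilde Q+\tilde O(n^{-1/2}).$$

Their difference is constant in $x$ up to $\tilde O(n^{-1/2})$, and $\hat d$ estimates this constant to the same order. □

For the next lemma, let $(X_i,D_i)$ be i.i.d. with $|D_i|=\tilde O(1)$, and let $h\asymp h_n$. Suppose that

$$p(x)E(D^2|x)=u(x)+\tilde O(n^{-1/3}), \tag{A.3}$$

where $u$ is uniformly Lipschitz, bounded, and bounded away from zero. We call

$$W(x)=\frac{\sum_{i\le n'}\{K((X_i-x)/h)D_i-E[K((X-x)/h)D]\}}{z_n\|K\|_2\sqrt{n'h\,u(x)}}$$

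a *standard process*.

**LEMMA A.3.** *(i) Fix $\gamma>0$. If a nonrandom set $B\subset\mathcal X$ is covered by at most $N^{\gamma^2}$ intervals of length $O(h)$, then $\sup_B|W|\le\gamma+\eta_n/2$ with high probability. This also holds with "$\le$" in (A.3).*

*(ii) Let $W_1,W_2$ be standard processes, with arbitrary dependence between them. For every $\eta>0$, uniformly over nonrandom functions $\mu$,*

$$P\Big(\|\mu+W_1\|\le1+\eta_n\ \text{ and }\ \big\|\,|\mu|+|W_2|\,\big\|>1+4\eta\Big)\to0.$$

**Proof.** The summands of $z_n^2W(x)$ are $\tilde O(n^{-2/5})$, and their total variance is $z_n^2+o(1)$. Uniformly in $x$ and bounded $t$, therefore,

$$\log E\exp\{tz_n^2W(x)\}=t^2\log N+o(1). \tag{A.4}$$

With "$\le$" in (A.3), the same holds with "$\le$". In either case, $P(|W(x)|>t)\le3N^{-t^2}$ for bounded $t>0$.

(i) The kernel $K'$ is Lipschitz and compactly supported. Bernstein's inequality on a grid of mesh $n^{-2}$ shows that $\sqrt u\,W$ and $h(\sqrt u\,W)'$ are bounded by a constant with high probability. Replacing $B$ by a grid of mesh $h/\log n$ therefore costs $O(1/\log n)$. The union bound at level $\gamma+\eta_n/4$ is $O(N^{-\gamma\eta_n/2}\log n)=o(1)$.

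(ii) We first record a converse to (i). Replace the number of observations in $W_1$ by a Poisson variable with mean $n'$, keeping the centering. With high probability, each kernel window gains or loses $\tilde O(h\sqrt n)$ observations, so $W_1$ changes uniformly by $\tilde O(\sqrt h)$.

The Poisson version has independent values at points with disjoint kernel windows, which we call separated points. It also satisfies (A.4). The Gärtner–Ellis theorem gives $P\{\pm W_1(x)>t\}\ge N^{-t^2-o(1)}$ for this version and each $t>0$. Hence, among $N^{\gamma^2}$ separated points with prescribed signs, some signed value exceeds any fixed $t<\gamma$ with high probability. This conclusion carries over to the original process.

We may assume that $1/\eta$ is an integer. For $k\in\{0,\eta,2\eta,\ldots,1\}$, put $B_k=\{x\in\mathcal X:|\mu(x)|\ge k\}$. One of three deterministic cases occurs.

- Some $x$ has $|\mu(x)|\ge1+\eta$. Since $W_1(x)=o_p(1)$, the first event has vanishing probability.
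- Some $B_k$ contains at least $N^{(1-k+2\eta)^2}$ separated points. With high probability, one of them has $\operatorname{sign}(\mu)W_1>1-k+\eta$, and the first event fails.
- Neither case occurs. A maximal separated subset then gives a cover of each $B_k$ to which (i) applies. Thus $\sup_{B_k}|W_2|\le1-k+3\eta$ for all $k$, with high probability. Every $x$ satisfies $k\le|\mu(x)|\le k+\eta$ for some $k$, so the second event fails. □

**LEMMA A.4.** *Let $\lambda\in[0,1]$ and $\omega$ be functions of the pilot, with $\omega$ in a compact subset of $(0,\infty)$.*

*(i) Uniformly on $\mathcal P$, $\|\hat q_{NP}-q\|/\rho_n\le1+o_p(1)$.*

*(ii) Uniformly on $\mathcal P$, on the event that $T_\omega$ accepts,*

$$\frac{\|\hat q_{\lambda,\omega}-q\|}{\rho_n}\le\frac{\omega^{4/5}}5+\frac{4}{5\omega^{1/5}}\max\Big\{\sqrt{\tilde e+\lambda^2(1-\tilde e)},\ (1-\lambda)\sqrt{1-\tilde e}\Big\}+o_p(1).$$

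*(iii) On $\mathcal P(F)$, the test accepts with high probability, and the second entry of the maximum can be deleted.*

**Proof.** Condition on the first two blocks. Lemma A.2(i) gives $E\hat q_{1,\omega}=K_h*q+\tilde O(n^{-1/2})$. Part (i) follows from (A.1) and Lemma A.3(i), with $u=V$ and $\gamma=1$.

For a location-scale pilot, define

$$\mu=\frac{E(\hat q_{1,\omega}-\hat q_{0,\omega})}{s_\omega\sqrt{1-\tilde e}}.$$

By Lemma A.2(ii), there are standard processes $W_1,W_2$ such that the test statistic is $\|\mu+W_1\|$ and

$$\hat q_{\lambda,\omega}=K_h*q+s_\omega\Big\{\sqrt{\tilde e+\lambda^2(1-\tilde e)}\,W_2-(1-\lambda)\sqrt{1-\tilde e}\,\mu\Big\}+o(\rho_n).$$

Part (ii) follows from (A.1) and Lemma A.3(ii). On $\mathcal P(F)$, Lemma A.2 gives $\|\mu\|=\tilde O(n^{-1/10})$, so Lemma A.3(i) proves (iii). □

We next construct the laws used in the lower bounds. Fix $F\in\mathcal F$ and write $a=\sqrt e$ and $c=\sqrt{1-e}$. Express $\ell/E\ell^2$ as $\alpha_1s_1+\alpha_2s_2$. Taking inner products with $\kappa$ gives $\alpha_1+\alpha_2Q=1$.

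Choose a smooth, compactly supported $w$ with

$$Ew=Ews_1=Ews_2=0,\qquad Ew\kappa=1,$$

and define $\bar c>0$ by $Ew^2=1/(\bar c^2E\kappa^2)$. The function $(\kappa-\ell)/E(\kappa-\ell)^2$ meets these finitely many linear constraints, and smooth compactly supported functions are dense in $L^2(F)$. We can therefore make $\bar c$ arbitrarily close to $c$.

For small $b$, let $Z_b$ have density $f(1+bw)$. Its $\tau$th quantile is $Q+b+O(b^2)$. Let $f_{t,b}$ be the density of $\alpha_1t+(1+\alpha_2t)Z_b$, shifted so that its $\tau$th quantile is exactly $Q+t+b$. The shift is $O(t^2+b^2)$ and vanishes when $b=0$. For $|y|\le\log^2n$ and $t,b=O(\rho_n)$,

$$\log\frac{f_{t,b}(y)}{f(y)}=t\,\frac{\ell(y)}{E\ell^2}+b\,w(y)+\tilde O(t^2+b^2). \tag{A.5}$$

A *type* is a pair $\theta=(t,b)$ of compactly supported functions with Lipschitz derivatives, such that $(t+b)'$ is 1-Lipschitz. Its *height* is $t(0)+b(0)$. Distances between types are measured in the norm

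$$|\theta|^2=\frac{\|t\|_2^2/a^2+\|b\|_2^2/\bar c^2}{\|\psi\|_2^2}.$$

Given finitely many types, place $J\asymp1/h_n=N^{1+o(1)}$ disjoint cells in $\mathcal X$. They have centers $x_j$ and a common length that is a sufficiently large multiple of $h_n$. Let $X$ be uniform, and define $\sigma_*$ by $\sigma_*^2E\kappa^2=V(1-1/\log n)$.

In a cell of type $\theta$, give $Y/\sigma_*$ the conditional density $f_{t,b}$ with parameter $\sigma_*^{-1}\rho_n\theta((x-x_j)/h_n)$. Outside the cells use $f$. Within the cell,

$$q(x)=\sigma_*Q+\rho_n(t+b)\big((x-x_j)/h_n\big).$$

The parameters are $O(\rho_n)$ and their derivatives in $x$ are $o(1)$. Every assignment of types therefore belongs to $\mathcal P$ for large $n$. It belongs to $\mathcal P(F)$ if all its types have $b=0$.

For lower bounds we may use a Poisson sample of mean size $n+n^{2/3}$ and discard observations with $|Y|/\sigma_*>\log^2n$. With high probability, nothing is discarded and a random subsample of size $n$ is available. The cells are then independent. Let $p_\theta$ denote the density of the data in a cell of type $\theta$.

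**LEMMA A.5.** *For distinct types and every fixed real $\beta$,*

$$\int p_\theta^{1+\beta}p_{\theta'}^{-\beta}=N^{\beta(1+\beta)|\theta-\theta'|^2+o(1)}.$$

**Proof.** If $\Lambda,\Lambda'$ are the two Poisson intensities, the logarithm of the left side is

$$\int\{\Lambda^{1+\beta}\Lambda'^{-\beta}-(1+\beta)\Lambda+\beta\Lambda'\}.$$

By (A.5), $\Lambda/\Lambda'\to1$ uniformly. A second-order expansion and $E\ell w=0$ show that this logarithm equals

$$\{1+o(1)\}\,\frac{\beta(1+\beta)}2\,\frac{n\rho_n^2h_n\|\psi\|_2^2}{V}\,|\theta-\theta'|^2.$$

Finally, $n\rho_n^2h_n\|\psi\|_2^2/V=2\log N$. □

**LEMMA A.6.** *For $k=0,1$, assign types independently to cells from a prior $\pi_k$ on a fixed finite set. Let $\bar p_k$ be the mixture density in one cell, and let $\mathbf P_k$ be the joint law of types and data. Suppose that*

$$\bar p_1\ge\bar p_0/2,\qquad J\int(\sqrt{\bar p_1}-\sqrt{\bar p_0})^2\to0.$$

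*Suppose also that, for some $\gamma\in(0,1]$, there are types with*

$$\pi_0(\theta_0)\ge\tfrac12,\qquad \pi_1(\theta_1)\ge\tfrac12N^{\gamma^2-1},\qquad 0<|\theta_1-\theta_0|<1+\gamma.$$

*If their heights differ by more than $r_0+r_1$, then every estimator satisfies*

$$\sum_{k=0}^1\mathbf P_k(\|\hat q-q\|>r_k\rho_n)\ge1-o(1).$$

**Proof.** Write $D=|\theta_1-\theta_0|$ and choose $z\in(0,1)$ with $|D-z|<\gamma$. By Lemma A.5 and the Gärtner–Ellis theorem, the event $p_{\theta_1}/p_{\theta_0}>N^{2Dz-D^2}$ has probability at least $N^{-z^2-o(1)}$ under $\theta_0$. Therefore

$$J\int\min\{\pi_0(\theta_0)p_{\theta_0},\,\pi_1(\theta_1)p_{\theta_1}\}\ge N^{\min\{1-z^2,\ \gamma^2-(D-z)^2\}-o(1)}\to\infty. \tag{A.6}$$

Draw the data from $\mathbf P_1$. Independently in each cell, draw two labels, one from each prior's posterior. Couple them so that they equal $(\theta_0,\theta_1)$ with probability equal to the smaller of the two posterior probabilities. Since $\bar p_1\ge\bar p_0/2$, the unconditional probability of this pair is at least half the integral in (A.6).

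With high probability, some cell receives this pair. The two resulting quantile functions then differ by more than $(r_0+r_1)\rho_n$, so the estimator fails for at least one of them. The data and the second labels have law $\mathbf P_1$. By the Hellinger condition, the data and the first labels are within $o(1)$ of $\mathbf P_0$ in total variation. □

### B. Proofs of Main Results

**Proof of Theorem 3.1(i):** First use Lemma A.6 with $\gamma=1$ and with both priors uniform on the same two types.

The types $\pm(a^2\psi_\omega,c^2\psi_\omega)$ are at distance less than two if $\omega<1$ and $\bar c$ is close to $c$. Their heights differ by $2\omega^{4/5}$. Letting $\omega\uparrow1$ gives $\mathcal R(\hat q,\mathcal P)\ge1$. Similarly, the types $\pm(\psi_\omega,0)$ with $\omega\uparrow a$ give $\mathcal R(\hat q,\mathcal P(F))\ge e^{2/5}$.

If $e>1/3$, this completes the proof, since the second entry of $\Gamma$ is at most $2^{3/5}-1<3^{-2/5}$.

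Suppose that $e\le1/3$. Set

$$\mu=1-a^2/c^2\in[\tfrac12,1),\qquad 0<\nu<2a/c,\qquad \omega=(a\nu+\bar c\mu)/2,$$

and consider

$$\theta_0=(-\psi_\omega,0),\qquad \theta'=\theta_0+\Big(\frac{a\nu}\omega\psi_\omega,\,0\Big),\qquad \theta_1=\theta'+\Big(0,\,\frac{\bar c\mu}\omega\psi_\omega\Big).$$

In each case $t+b$ is a multiple of $\psi_\omega$ with coefficient in $[-1,1]$, so all three are types. The heights of $\theta_0$ and $\theta_1$ differ by $2\omega^{4/5}$. Also $|\theta_1-\theta'|=\mu$, and

$$|\theta_1-\theta_0|^2=\nu^2+\mu^2<4(1-\mu)+\mu^2=(2-\mu)^2.$$

We can thus choose $0<\gamma<1-\mu$ with $|\theta_1-\theta_0|<1+\gamma$.

Let $\pi_0$ be uniform on $\{\theta_0,\theta'\}$, so that it generates only laws in $\mathcal P(F)$. Obtain $\pi_1$ by moving mass $N^{\gamma^2-1}$ from $\theta'$ to $\theta_1$. For large $n$, $\bar p_1\ge\bar p_0/2$. For $\beta\in[0,1]$,

$$(\sqrt{\bar p_1}-\sqrt{\bar p_0})^2\le\min\Big\{|\bar p_1-\bar p_0|,\ \frac{(\bar p_1-\bar p_0)^2}{\bar p_0}\Big\}\le\frac{|\bar p_1-\bar p_0|^{1+\beta}}{\bar p_0^{\,\beta}}.$$

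Take $\beta=1/\mu-1$. Since $\bar p_0\ge p_{\theta'}/2$, Lemma A.5 gives

$$J\int(\sqrt{\bar p_1}-\sqrt{\bar p_0})^2\le N^{1+(\gamma^2-1)/\mu+1-\mu+o(1)}=N^{\{\gamma^2-(1-\mu)^2\}/\mu+o(1)}\to0.$$

Lemma A.6 now yields

$$\mathcal R(\hat q,\mathcal P(F))+\mathcal R(\hat q,\mathcal P)\ge2\omega^{4/5}.$$

As $\nu\to2a/c$ and $\bar c\to c$, we have $\omega\to1/(2c)$. The right side tends to $2^{1/5}(1-e)^{-2/5}$. □

**Proof of Theorem 3.1(ii):** If $\tilde e\le1/2$, direct calculation gives

$$(1-\lambda_*)\sqrt{1-\tilde e}=\omega_*=\frac1{2\sqrt{1-\tilde e}}.$$

If $\tilde e>1/2$, then $\lambda_*=0$ and $\omega_*=\sqrt{\tilde e}>\sqrt{1-\tilde e}$. In both cases, $2\omega_*^{4/5}-\Gamma(\tilde e,R)\le R$. By Lemma A.4(ii), on acceptance,

$$\|\hat q_*-q\|\le\{\omega_*^{4/5}+o_p(1)\}\rho_n$$

uniformly on $\mathcal P$. The lower endpoint of (3) is then at most $q+\{R+o_p(1)\}\rho_n$, and the upper endpoint is at least $q-\{R+o_p(1)\}\rho_n$. Together with Lemma A.4(i), this gives $\mathcal R(\hat q_R,\mathcal P)\le R$.

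On $\mathcal P(F)$, Lemma A.4(iii) shows that the test accepts with high probability and that $\hat l-o_p(\rho_n)\le q\le\hat u+o_p(\rho_n)$. Every point of (3) is therefore within $\{\Gamma(\tilde e,R)+o_p(1)\}\rho_n$ of $q$. Finally, $\tilde e\to e(F)$ and $\Gamma$ is continuous. □

**Proof of Theorem 4.1:** The upper bounds in (i) are Lemma A.4 with $\lambda=0$ and $\omega=\sqrt{\tilde e}$. Equality on $\mathcal P(F)$ follows from Theorem 3.1. The derivative of $\overline\Pi$ has the sign of $a-c-5a^2/c$, which is negative, and $\overline\Pi(0.134)<0.9998$.

For (ii), take $\omega=6/13$, $0<\gamma<5/13$, and

$$t=(c^2-a^2)\psi_\omega+\gamma c\,\psi_a,\qquad \theta_0=(\psi_\omega,0),\qquad \theta_1=(t,-\psi_\omega-t).$$

Then

$$\theta_1-\theta_0=(-2a^2\psi_\omega+\gamma c\psi_a,\ -2c^2\psi_\omega-\gamma c\psi_a).$$

With $c$ in place of $\bar c$, the cross terms cancel and the squared norm is $4\omega^2+\gamma^2<1$. Thus $D=|\theta_1-\theta_0|<1$ when $\bar c$ is close to $c$.

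Let $P^0\in\mathcal P(F)$ assign $\theta_0$ to every cell, and let $P^j$ change cell $j$ to $\theta_1$. The likelihood ratios $L_j=dP^j/dP^0$ are independent under $P^0$. The von Bahr–Esseen inequality and Lemma A.5 give, for small $\beta>0$,

$$E_{P^0}\Big|J^{-1}\sum_j(L_j-1)\Big|^{1+\beta}\le N^{-\beta+\beta(1+\beta)D^2+o(1)}\to0.$$

Hence, for each large $n$, the test accepts with probability bounded away from zero under some $P^j$.

We evaluate $\hat q_{LS}(x_j)$ under $P^j$. The $H$ functions of $P^j$ and $P^0$ differ by $O(\rho_n)=o(\delta)$, so the pilot is location-scale with high probability. Compare $P^j$ with the location-scale law obtained by setting $b=0$ and retaining $t$. The argument for Lemma A.2(iii) applies to the latter law, because it uses (A.2) but not the curvature bound.

Restoring $b$ changes the mean of $\hat d$ by $\tilde O(h_n\rho_n)$. It changes the conditional mean of $\tilde\ell_n(\tilde\epsilon)$ by

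$$O(\rho_n)\{E\ell w+o(1)\}+\tilde O(\rho_n^2)=o(\rho_n).$$

The stochastic error at the single point $x_j$ is $O_p(\rho_n/z_n)$. Since $\tilde e\to e$,

$$\frac{\hat q_{LS}(x_j)-q(x_j)}{\rho_n}=\int K_{a^{2/5}}\,t+\omega^{4/5}+o_p(1).$$

By Lemma A.1, the nonrandom part is at least

$$(c^2-a^2)\big(\omega^{4/5}-\tfrac15a^{4/5}\big)+\tfrac45\gamma c\,a^{4/5}+\omega^{4/5}.$$

This tends to $\underline\Pi(e)$ as $\gamma\uparrow5/13$.

On $[0,1/8]$ we have $\sqrt{1-e}\ge1-0.52e$ and $e^{2/5}\ge3.48e$. Therefore

$$\underline\Pi(e)\ge1.077(1-e)+3.48e(0.107+0.24e).$$

The right side decreases on this interval and exceeds $1.001$ at $e=1/8$. □

**Proof of Proposition 4.1:** Use the densities $f_{0,b}$ with Gaussian $F$, and measure $Y$ in units of $\sigma_*$. Let $k=n^{-1/6}/\log n$, fix $x_0\in\mathcal X$, and take

$$b(x)=\sigma_*^{-1}Lk^2\psi((x-x_0)/k).$$

The resulting law belongs to $\mathcal P$ for large $n$. Because $w$ is orthogonal to $1,u,u^2$, the conditional mean is $O(k^4)$ and the conditional variance is one.

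Under this law and under the Gaussian law with $b=0$, Bernstein's inequality and a polynomial grid give

$$\sup_x\{|\hat m(x)|+|\hat\sigma(x)-1|\}=O_p(n^{-1/3-\gamma}) \tag{B.1}$$

for some $\gamma\in(0,1/6)$ and all the fits used. The marginal distribution function of $Y$ is within $O(k^3)$ of the Gaussian one. It follows that $\hat Q-Q=O_p(n^{-1/3-\gamma})$. In the original units, the restricted estimate at $x_0$ therefore has error $Lk^2\{1+o_p(1)\}$.

Couple the two samples so that they share covariates and their $i$th responses differ with conditional probability $O(|b(X_i)|)$. Only $O_p(nk^3)=o_p(\sqrt n)$ responses differ. The kernel is compactly supported and all bandwidths are $o(k)$, so the fits agree outside an interval $I$ of length $O(k)$.

By (B.1), with high probability, an unchanged observation can change its indicator $\mathbf 1(\hat\epsilon_i\le y)$ only if

$$X_i\in I\quad\text{and}\quad |Y_i-y|\le n^{-1/3}(1+|y|).$$

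This range of $Y_i$ has Gaussian probability $O(n^{-1/3})$, uniformly in $y$. Partition the line into $\lceil n^{1/3}\rceil$ intervals of equal Gaussian probability and apply Chernoff's inequality to each. The number of affected observations is then $O_p(n^{2/3}k)=o_p(\sqrt n)$, uniformly in $y$.

The two values of $T_{KS}$ thus differ by $o_p(1)$. Along a subsequence, the test accepts under the perturbed law with probability bounded away from zero, which proves the claim. □

## REFERENCES

- Armstrong, T.B., P. Kline, & L. Sun (2025) Adapting to misspecification. *Econometrica* 93.
- Bickel, P.J. (1984) Parametric robustness: Small biases can be worthwhile. *Annals of Statistics* 12, 864–879.
- Brown, L.D. & M.G. Low (1996) A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24, 2524–2535.
- Brown, L.D., M.G. Low, & L.H. Zhao (1997) Superefficiency in nonparametric function estimation. *Annals of Statistics* 25, 2607–2625.
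- Cai, T.T. & M.G. Low (2004) An adaptation theory for nonparametric confidence intervals. *Annals of Statistics* 32, 1805–1840.
- Donoho, D.L. (1994) Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probability Theory and Related Fields* 99, 145–170.
- Donoho, D.L. & J. Jin (2004) Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32, 962–994.
- Einmahl, J.H.J. & I. Van Keilegom (2008) Specification tests in nonparametric regression. *Journal of Econometrics* 143, 88–102.
- Fang, Z., Q. Li, & K.X. Yan (2021) A simple nonparametric approach for estimation and inference of conditional quantile functions. *Econometric Theory*, doi:10.1017/S0266466621000499.
- Fuller, A.T. (1961) Relay control systems optimized for various performance criteria. In *Automatic and Remote Control*, vol. 1, 510–519. Butterworths.
- Hausman, J.A. (1978) Specification tests in econometrics. *Econometrica* 46, 1251–1271.
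- Ingster, Yu.I. (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6, 47–69.
- Korostelev, A.P. (1993) An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory of Probability and Its Applications* 38, 737–743.
- Leeb, H. & B.M. Pötscher (2005) Model selection and inference: Facts and fiction. *Econometric Theory* 21, 21–59.
- Leonov, S.L. (1997) On the solution of an optimal recovery problem and its applications in nonparametric regression. *Mathematical Methods of Statistics* 6, 476–490.
- Lepski, O.V. (1992) On problems of adaptive estimation in white Gaussian noise. *Advances in Soviet Mathematics* 12, 87–106.
- Lepski, O.V. & A.B. Tsybakov (2000) Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probability Theory and Related Fields* 117, 17–48.
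- Linton, O. & Z. Xiao (2007) A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* 23, 371–413.
- Racine, J.S. & K. Li (2017) Nonparametric conditional quantile estimation: A locally weighted quantile kernel approach. *Journal of Econometrics* 201, 72–94.
- Young, E.H., R.D. Shah, & R.J. Samworth (2026) Outrigger local polynomial regression. arXiv:2603.11282.
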